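# Shallow Reverse Search: Worst-Case Parallel Speed-up for Non-degenerate Vertex Enumeration and Convex Hulls

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The reverse search algorithm of Avis and Fukuda lists the $v$ vertices of a polyhedron in $R^d$, given by a non-degenerate system of $n$ inequalities, in $O(ndv)$ arithmetic operations and without storing them. Its search tree can be a path, and then additional processors do not help. We remove this obstacle. For non-degenerate integer input of length $L$, and $p\le 2^n$ processors, we prove the following.

(a) The vertices form a reverse search tree of height at most $d$, with at most $n$ children per node. Its edges are computed by linear programming and need not be edges of the polyhedron.

(b) The vertices can be listed deterministically in time $(v/p+1)L^{O(1)}$.

(c) A randomized algorithm, whose output is always correct, lists them in expected time $O(ndv/p)+L^{O(\log^2 n)}$. If $v\ge 2^{\varepsilon n}$ for a fixed $\varepsilon>0$, the additive term can be made polynomial.

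(d) In (b) and (c) each processor uses polynomial space, and no vertex is printed twice.

(e) Polylogarithmic time with polynomially many processors is impossible in the bit model unless P = NC, even when $v=O(d^3)$.

The upper bounds also hold for the facets of the convex hull of $n$ points, when each facet contains exactly $d$ of them.

## 1. Introduction

Avis and Fukuda [5] enumerate the vertices of a polyhedron by traversing the tree formed by all paths of Bland's pivot rule. Different subtrees can be searched independently, so the method invites parallel execution. Its authors also saw the difficulty: on a Klee–Minty cube the tree may be one path through all $2^d$ vertices. They left the speed-up as a subject for research. In this paper we show that every non-degenerate input has a good tree, and that the sequential bound $O(ndv)$ can be divided by the number of processors, up to an additive term independent of $v$. We begin with an informal description.

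Fix a generic linear objective. At a vertex $w$, let $R(w)$ be the set of tight inequalities whose release improves the objective. This set determines $w$: make its inequalities into equations and solve the resulting linear program. Now drop each of these equations in turn, solve again, and keep the result that improves the objective *least*. We show that its set is exactly $R(w)$ with one element deleted. Taking it as the parent of $w$ gives a tree of height at most $d$, in which children are found by adding one element.

This tree settles the question up to polynomial factors, but it spends many linear programs on each vertex. Our second tree uses ordinary pivots at almost all vertices. We give the inequalities random priorities and release an improving inequality of highest priority. Only when unusually many are tied do we make a jump, using linear programming. The jump is designed so that it can be reversed, and so that its possible endpoints are rare and can be recognized at the cost of one pivot. The resulting tree has quasi-polynomial height, and its expected traversal cost is $O(ndv)$.

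We briefly review earlier work. Parallel reverse search was implemented by Brüngger, Marzetta, Fukuda and Nievergelt [9] and by Avis and Jordan [6]. The latter report nearly linear speed-up on some inputs with 1200 processors, and they note that the tree is a path in the worst case. Avis and Devroye [4] analyze their load balancing on random trees. These methods follow edges of the polyhedron. A spanning tree of edges has height at least half the diameter, so a polynomial height bound for such trees would prove the polynomial Hirsch conjecture. By the diameter bound of Kalai and Kleitman [16], breadth first search finishes in quasi-polynomially many rounds, but it has to store exponentially many vertices.

A second group of methods uses backtracking on faces. This gives shallow trees for 0/1-polytopes [10]. In general it lists all faces, of which there may be exponentially many per vertex, and the test needed to confine it to vertices is NP-complete [12]. Fast parallel convex hull algorithms are also known when $d$ is fixed [1]. For variable $d$ we know of no earlier algorithm that handles all non-degenerate inputs in polynomial time with a number of processors polynomial in the input and output size, even with unlimited memory.

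Several of our tools are old. The sets $R(w)$ are the restriction sets of a line shelling [8, 20]. Seidel [22] computes convex hulls in shelling order, using linear programming for the restriction sets of size one. As a fact about shellings our Proposition 3.1 is elementary and may well be known. It is close to the dualization of shellable Boolean functions in [7] and to Matoušek's enumeration of bases in [19]. We also use the parametric objective of Gass and Saaty [13] and a load balancing scheme in the style of Karp and Zhang [17]. Random choice among inequalities is familiar from randomized simplex methods [15].

Section 2 introduces dictionaries and the sets $R(w)$. Section 3 constructs the trees. Section 4 contains the complexity bounds, and Section 5 gives an example.

## 2. Dictionaries

Let $E=\{1,\dots,n\}$ and

$$P=\{y\in R^d:\ a_iy\le b_i,\ i\in E\}.$$

The data are integers of total length $L\ge nd$, and we assume that $P$ has a vertex. The *slack* of inequality $i$ is $x_i=b_i-a_iy$. Except in Section 2.2, we assume that the system is *non-degenerate*: exactly $d$ slacks vanish at each vertex $w$. Their indices form the *co-basis* $N(w)$. We write $S+i$ and $S-i$ for the insertion and deletion of an element.

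Given an objective $cy$, the *dictionary* of $w$ is

$$x_i=\bar b_i+\sum_{k\in N(w)}\bar a_{ik}x_k\quad(i\notin N(w)),\qquad cy=cw+\sum_{k\in N(w)}\bar c_kx_k,$$

together with similar rows for the coordinates of $y$. Every $\bar b_i$ is positive. To *release* $k\in N(w)$ is to increase $x_k$ while the other co-basic slacks stay zero. In $O(n)$ operations one finds the co-basis and objective row of the neighboring vertex so reached, or learns that the edge is unbounded. The full *pivot* to the new dictionary takes $O(nd)$ operations.

For $S\subseteq E$, let $F(S)$ be the face of $P$ on which $x_i=0$ for all $i\in S$. Since the $\bar b_i$ are positive, we have the following criterion for any affine objective.

**Optimality criterion.** A vertex $w$ of $F(S)$ maximizes the objective over $F(S)$ if and only if, in the dictionary of $w$, its coefficients are non-positive for all $k\in N(w)-S$. In that case the maximizers are the points of $F(S)$ at which $x_k=0$ for every such $k$ with a negative coefficient.

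### 2.1. Vertices as optima of faces

Call $c$ *generic* if $cy$ is bounded above on $P$ and $c$ is not a linear combination of fewer than $d$ of the rows $a_i$.

To construct such a $c$, take linearly independent rows $a_{i_1},\dots,a_{i_d}$ and put $c=\sum_k M^ka_{i_k}$. Here $M$ is an integer of polynomial length that exceeds every subdeterminant of the input in absolute value. This objective is bounded above on $P$. The determinant of $c$ together with any $d-1$ independent rows is $\sum_kM^k\delta_k$, where the $\delta_k$ are integers, not all zero, with $|\delta_k|<M$. It is therefore non-zero.

We fix a generic $c$ of polynomial length. No coefficient $\bar c_k$ then vanishes at any vertex. Define

$$R(w)=\{k\in N(w):\ \bar c_k>0\}.$$

**Proposition 2.1.** If $F(S)$ is non-empty, then $c$ has a unique maximizer $\operatorname{top}(S)$ on it, which is a vertex. A vertex $w$ equals $\operatorname{top}(S)$ if and only if $R(w)\subseteq S\subseteq N(w)$.

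**Proof:** The maximum is attained at a vertex. By the optimality criterion, the two inclusions say exactly that $w$ is a maximizer. The coefficients indexed by $N(w)-S$ are then negative, so there is no other maximizer. □

In particular $w=\operatorname{top}(R(w))$, so distinct vertices have distinct sets $R(w)$.

Let $\lambda\ge nd$ bound the number of operations needed to decide whether $F(S)$ is empty and, if it is not, to compute the dictionary of $\operatorname{top}(S)$. Linear programs are solvable in polynomial time [18], so we may take $\lambda=L^{O(1)}$.

### 2.2. Convex hulls and degenerate systems

Let $q_1,\dots,q_n$ affinely span $R^d$, with their centroid at the origin. The facets of their convex hull correspond to the vertices of $\{y: q_iy\le1,\ i\in E\}$. This system is non-degenerate when each facet contains exactly $d$ of the points.

A degenerate system can be perturbed as in [2]. Replace $b_i$ by $b_i+M^{-i}$. The new system is non-degenerate, and each of its co-bases defines a vertex of $P$. At a vertex of $P$, choose $d$ independent tight rows greedily, from the largest index downwards. Any other tight row $i$ depends only on chosen rows of larger index. The leading term of its perturbed slack is then $M^{-i}>0$, so the greedy co-basis survives the perturbation. It can be recognized in $O(nd)$ operations [5, Proposition 3.4], and we print the vertex only there.

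Our upper bounds thus extend to degenerate systems, but with $v$ counting the vertices of the perturbed polyhedron. This number can be far larger than the output.

## 3. Enumeration of Vertices

A *search tree* is a rooted tree in which each node has a list of numbered *slots*. A slot is empty or holds one child, and every child occupies one slot. The tree is given by two procedures. The procedure *probe* returns the content of a specified slot. The procedure *back* returns the parent of a node and the slot that the node occupies. These suffice for a depth first traversal without a stack. Our nodes are vertices, represented by their dictionaries.

### 3.1. A tree of height at most $d$

It will be useful to work inside an arbitrary face $F(A)$.

**Proposition 3.1.** Let $w$ be a vertex, let $A\subseteq N(w)$, and suppose that $D=R(w)-A$ is non-empty. For $k\in D$ put $w_k=\operatorname{top}(A\cup D-k)$. Let $j$ be the least index in $D$ that minimizes $cw_j$. Then

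$$j\notin N(w_j),\qquad cw_j>cw,\qquad R(w_j)-A=D-j.$$

**Proof:** We use Proposition 2.1 throughout. We have $w=\operatorname{top}(A\cup D)$. Since $R(w)\not\subseteq A\cup D-j$, the vertex $w_j$ differs from $w$. It is the unique maximizer on a face containing $w$, so $cw_j>cw$. Hence $w_j\notin F(A\cup D)$, which means that $j\notin N(w_j)$.

Certainly $R(w_j)-A\subseteq D-j$. Suppose that some $k\in D-j$ is missing from $R(w_j)$. Then $w_j=\operatorname{top}(A\cup D-j-k)$. The vertex $w_k$ lies in this face, and it differs from $w_j$ because $j\in N(w_k)$. Therefore $cw_k<cw_j$, contrary to the choice of $j$. □

Take $A=\emptyset$ and make $w_j$ the parent of $w$, with $w$ in slot $j$. This defines a search tree $T$ on all the vertices, rooted at $\operatorname{top}(\emptyset)$. The depth of $w$ is exactly $|R(w)|\le d$. The two procedures are shown in Figure 3.1.

```
function back(w);
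    for k in R(w) do w_k := top(R(w) - k);
    j := least index in R(w) minimizing c w_j;
    return (w_j, j);

function probe(u, j);                          /* 1 <= j <= n */
    if j in N(u) or F(R(u) + j) is empty then return none;
    w := top(R(u) + j);
    if R(w) is not R(u) + j then return none;
    if back(w) = (u, j) then return w else return none;
```

Figure 3.1

### 3.2. Reversible jumps

We wish to mix steps of this kind with ordinary pivots. To measure progress along a mixed path, we shall require each step to keep all tight inequalities outside a specified set $Z$. Proposition 3.1 with $A=N(w)-Z$ provides such a step. However, $w_j$ may acquire many new tight inequalities outside $Z$, and then we cannot recover $A$ from $w_j$. We therefore stop at an intermediate vertex that has acquired just one. The next proposition shows that $D-j$ can still be read off there.

Keep the notation of Proposition 3.1, and put $S=D-j$ and $G=F(A\cup S)$. For $\theta\ge0$, call a vertex of $G$ *$\theta$-optimal* if it maximizes $cy-\theta x_j$ over $G$. Such a vertex exists, since $x_j\ge 0$ on $P$. For any vertex $u$ and any index $j\notin N(u)$, use the dictionary of $u$ to define

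$$R(u,j,\theta)=\{k\in N(u):\ \bar c_k-\theta\bar a_{jk}>0\}.$$

As $\theta$ increases, the membership of each $k$ changes at most once. For given $u$ and $j$ there are thus at most $d+1$ such sets, and they are easily listed.

**Proposition 3.2.** If $u\ne w$ is $\theta$-optimal for some $\theta\ge0$, then $j\notin N(u)$, $cu>cw$ and $R(u,j,\theta)-A=S$.

**Proof:** If $\theta=0$, then $u=w_j$ and Proposition 3.1 applies. Let $\theta>0$. If $x_j(u)=0$, then $u$ maximizes $c$ over $F(A\cup D)$, so $u=w$. Hence $x_j(u)>0$, and

$$cu>cu-\theta x_j(u)\ge cw.$$

The optimality criterion gives $R(u,j,\theta)-A\subseteq S$. Suppose that some $k\in S$ is missing from $R(u,j,\theta)$. By the same criterion, $u$ maximizes $cy-\theta x_j$ over $F(A\cup S-k)$. This face contains $w_k$, at which $x_j=0$. Therefore

$$cw_k\le cu-\theta x_j(u)<cu\le cw_j,$$

contrary to the choice of $j$. □

**Proposition 3.3.** Let $Z\subseteq E$, let $w$ be a vertex with $R(w)\cap Z\ne\emptyset$, and take $A=N(w)-Z$, so that $D=R(w)\cap Z$. In time $L^{O(1)}$ one can compute a vertex $u=\operatorname{jump}(w,Z)$, different from $w$ and $\theta$-optimal for some $\theta\ge0$, such that either

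(i) $N(u)-Z=A$ and $R(u)\cap Z=S$, or

(ii) $N(u)-Z=A+i$ for some $i\notin A$.

**Proof:** Call a vertex $u$ of $G$ *inner* if $N(u)-Z=A$, and *outer* otherwise. If $w_j$ is inner, we return it, and (i) holds by Proposition 3.1.

Otherwise we maintain numbers $\theta'<\theta''$, an outer $\theta'$-optimal vertex $u'$, and an inner $\theta''$-optimal vertex $u''$. Initially $\theta'=0$, $u'=w_j$ and $u''=w$, while $\theta''$ is the coefficient $\bar c_j$ at $w$. We solve the linear program at the midpoint of the interval by a fixed deterministic method, and replace the end that is of the same kind as the vertex found. When $u'$ and $u''$ are adjacent, we return $u'$. Their co-bases then differ in one index, so (ii) holds.

It remains to bound the number of halvings. Call $\theta$ *critical* if a coefficient of $cy-\theta x_j$ vanishes in the dictionary of some vertex. Critical values are rationals of length $L^{O(1)}$. After $L^{O(1)}$ halvings, therefore, $[\theta',\theta'']$ contains at most one of them. Let $\theta^*$ be that value, or any point of the interval if there is none. By the optimality criterion, both $u'$ and $u''$ are $\theta^*$-optimal.

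At most one coefficient of $cy-\theta^*x_j$ vanishes in any dictionary. Otherwise $c+\theta^*a_j$ would be a combination of $d-2$ rows, and $c$ would not be generic. The optimal face thus has dimension at most one, and $u'$ and $u''$ are adjacent. □

By Propositions 3.2 and 3.3, if $u=\operatorname{jump}(w,Z)$ then

$$w=\operatorname{top}\Big((N(u)-Z-i)\ \cup\ \big(R(u,j,\theta)\cap Z\big)\ \cup\ \{j\}\Big),\tag{3.1}$$

where no index $i$ is deleted in case (i). Given $u$ and $Z$, this leaves at most $n(d+1)^2$ candidates for $w$.

### 3.3. A tree made mostly of pivots

Fix an integer $t\ge1$ and a chain

$$E=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_m=\emptyset.$$

For a vertex $w\neq\operatorname{top}(\emptyset)$, the *class* of $w$ is the largest $h$ with $R(w)\cap Z_h\ne\emptyset$. For this $h$ put $D(w)=R(w)\cap Z_h$. Call $w$ *light* if $|D(w)|\le t$, and *heavy* otherwise.

**Mixed Rule.**

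(1) If $w$ is light, its parent is the neighbor reached by releasing the least index of $D(w)$.

(2) If $w$ is heavy and of class $h$, its parent is $\operatorname{jump}(w,Z_h)$.

The edge in (1) is bounded because $c$ is bounded above. Both steps increase the objective, so the rule defines a tree $T^*$ on all the vertices, rooted at $\operatorname{top}(\emptyset)$.

**Proposition 3.4.** The height of $T^*$ is less than $(C+1)^m$, where $C=d(d+1)(n^t+1)$.

**Proof:** An *$h$-path* is a sequence of vertices of class at least $h$, each the parent of the one before. Let $H_h$ be the largest number of vertices in an $h$-path. Then $H_m=0$, and $H_0$ is the height of $T^*$.

A step from a vertex $w$ of class at least $h$ keeps every index of $N(w)-Z_h$. Along an $h$-path this set can only grow. The path therefore splits into at most $d+1$ stretches on which the set is constant. Consider one stretch, on which it equals $A$.

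A vertex $w$ of class $h$ in the stretch equals $\operatorname{top}(A\cup D(w))$. No vertex occurs twice, so at most $n^t$ of these vertices are light. By Proposition 3.3, a heavy vertex of class $h$ either ends the stretch or is followed immediately by a vertex of class $h$ whose set $D$ is smaller by one. A maximal run of consecutive heavy vertices of class $h$ thus has fewer than $d$ members, and it is followed by a light vertex of class $h$ or by the end of the stretch. So the stretch has at most $d(n^t+1)$ vertices of class $h$.

The whole $h$-path has at most $C$ vertices of class $h$. Deleting them leaves at most $C+1$ pieces, each an $(h+1)$-path. Hence $H_h+1\le(C+1)(H_{h+1}+1)$. □

We cannot afford to try the candidates (3.1) at every vertex, so we need a quick way to exclude most vertices. For a vertex $u$, an index $j\notin N(u)$ and $0\le h<m$, put

$$I(j,h)=\{\theta\ge0:\ R(u,j,\theta)\cap Z_{h+1}=\emptyset\},\qquad U(j,h)=\bigcup_{\theta\in I(j,h)}R(u,j,\theta)\cap Z_h.$$

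Call $u$ a *hub* if $|U(j,h)|\ge t$ for some $j$ and $h$.

We choose the chain at random. Let $m=\lceil\log_2n\rceil+1$, and form $Z_{h+1}$ by keeping each element of $Z_h$ independently with probability $1/2$. If $Z_m\neq\emptyset$, start again. Each attempt succeeds with probability at least $1/2$.

**Proposition 3.5.**

(a) The parent of a heavy vertex is a hub.

(b) From the dictionary of $u$ one can decide in $O(nd)$ operations whether $u$ is a hub.

(c) For the random chain, each vertex is a hub with probability at most $2mn(d+1)2^{-t/2}$.

**Proof:** (a) Let $w$ be heavy, of class $h$, with parent $u$. By Proposition 3.2 there are $j$ and $\theta$ with $R(u,j,\theta)\cap Z_h=D(w)-j$. This set misses $Z_{h+1}$ and has at least $t$ elements.

(b) Divide $N(u)$ into its non-empty groups $N(u)\cap(Z_h-Z_{h+1})$. For each $j$, take the groups in order of decreasing $h$. The set $I(j,h)$ is an interval, defined by the inequalities $\bar c_k-\theta\bar a_{jk}\le0$ for $k$ in the earlier groups, and it can be updated in constant time per index. The set $U(j,h)$ consists of those $k$ in the current group for which $\bar c_k-\theta\bar a_{jk}$ is positive somewhere on this interval. This too is tested in constant time per index. The total is $O(d)$ for each $j$.

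(c) Suppose $|U(j,h)|\ge t$. For each $k\in U(j,h)$, choose $\theta_k\in I(j,h)$ with $k\in R(u,j,\theta_k)$. An affine function that is positive at some $\theta_k$ is positive at the least or at the greatest of the chosen values. So one of these two values gives a set $Q=R(u,j,\theta)$ with

$$|Q\cap Z_h|\ge t/2,\qquad Q\cap Z_{h+1}=\emptyset.$$

The vertex $u$ has at most $n(d+1)$ sets $R(u,j,\theta)$, and they do not depend on the chain. For fixed $Q$ and $h$, the displayed event has probability at most $2^{-t/2}$ in a single attempt. Sum over $Q$ and $h$. Conditioning on $Z_m=\emptyset$ at most doubles the result. □

We now make $T^*$ a search tree. Every vertex $u$ has $d$ *pivot slots*, one for each $k\in N(u)$. To probe such a slot, release $k$ and compute the co-basis and objective row of the neighbor $w$, if there is one. Accept $w$ if it is light and the least index of $D(w)$ is the index that has just entered the co-basis. A failed probe costs $O(n)$ and a successful one costs $O(nd)$.

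A hub has in addition at most $mn(d+1)^2$ *jump slots*, one for each candidate (3.1) with $Z=Z_0,\dots,Z_{m-1}$. A candidate is accepted if it exists, it is heavy, its parent is $u$, and no earlier jump slot yields it. By Proposition 3.5(a), every child of $u$ occupies exactly one slot.

## 4. Complexity

We count arithmetic operations, as in [5]. All numbers that occur have length $L^{O(1)}$. The machine has $p\le 2^n$ synchronous processors with a shared memory, and each processor prints to its own output stream. More processors would outnumber the vertices.

### 4.1. Sharing a traversal

We use the following variant of the splitting method of [17].

**Proposition 4.1.** Let a search tree have height at most $H$ and at most $\Delta$ slots per node, where $H,\Delta\ge1$. Suppose that a probe, a back step, or the copying of a node costs at most $\sigma$, and that the sequential traversal costs $W$. Then $p$ processors can visit every node exactly once in time

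$$O\big(W/p+\Delta H(H\sigma+\log p)\big).$$

Each stores a constant number of nodes and counters, besides the work space of the two procedures.

**Proof:** A *position* $(x,j)$ consists of a node and the number of its next slot. One step of the traversal probes that slot and moves to $(x,j+1)$ if it is empty. Otherwise it visits the child $x'$ and moves to $(x',1)$. If the slots of $x$ are exhausted, the step instead calls *back* and moves to the following slot of the parent.

A *task* $(a;x,j)$ consists of a position and an ancestor $a$ of $x$, possibly $x$ itself. It runs until the traversal is at $a$ with the slots of $a$ exhausted. A counter records the distance from $a$ to $x$. We begin by visiting the root $r$ and creating the task $(r;r,1)$.

Let $s$ be the slot of $a$ that leads to $x$, or $s=j$ if $x=a$. The *rank* of the task is $(\Delta+1)\operatorname{depth}(a)+s$. It is at most $(\Delta+1)(H+1)$, and it never decreases while the task runs. If $x\ne a$, at most $H$ back steps find $s$ and the child $a'$ in that slot. We can then *split* the task into $(a';x,j)$ and $(a;a,s+1)$. Together these make the same probes as the old task, and both have larger rank.

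Put $\tau=H\sigma+\log p$ and proceed in phases. Each processor that has a task takes steps until the task is finished or at least $\tau$ operations have been spent. If at most $p/2$ tasks remain, all those with $x\ne a$ are split. The new tasks are assigned to idle processors by prefix sums. A phase takes time $O(\tau)$.

A phase that leaves more than $p/2$ tasks unfinished performs at least $p\tau/2$ operations of the sequential traversal. There are at most $2W/(p\tau)$ such phases. In any other phase the least rank increases, or the computation ends. Indeed, a surviving task has either been split, or has $x=a$ after at least one step and so has advanced to a later slot of $a$. There are $O(\Delta H)$ such phases. □

### 4.2. Upper bounds

In the next three theorems the input is a non-degenerate integer system. Each processor uses space $L^{O(1)}$, and every vertex is printed exactly once.

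**Theorem 4.2.** The vertices can be listed deterministically in time

$$O\big((n+d^2)\lambda v/p+nd^3\lambda\big).$$

**Proof:** Use the tree $T$, with $H=d$, $\Delta=n$ and $\sigma=O(d\lambda)$. Apart from calls of *back*, the probes at one vertex solve at most $n$ linear programs. A vertex $w$ satisfies $R(w)=R(u)+j$ with $j\notin N(u)$ for at most $d$ pairs $(u,j)$, since $R(u)$ determines $u$. So the sequential traversal calls *back*$(w)$ at most $d+1$ times, and each call solves at most $d$ linear programs. Hence $W=O((n+d^2)\lambda v)$. Apply Proposition 4.1, noting that $\log p\le n\le\lambda$. □

**Theorem 4.3.** The vertices can be listed in expected time

$$O(ndv/p)+L^{O(\log^2n)}.$$

The expectation is over the random choices of the algorithm, which affect only its running time and the order of its output.

**Proof:** Use $T^*$ with the random chain. We may take $\Delta=d+mn(d+1)^2$ and $\sigma=L^{O(1)}$, both independent of $t$. Set

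$$t=2\big\lceil\log_2\big(2mn(d+1)\Delta\sigma\big)\big\rceil=O(\log L).$$

The pivot slots of a vertex cost $O(nd)$ in all, apart from the full pivots, which we charge to the children reached. A back step from a light vertex costs $O(nd)$. We run the hub test whenever we arrive at a vertex, from above or from below. This happens fewer than $2v$ times, at cost $O(nd)$ each.

All remaining work consists of probes of jump slots and back steps from heavy vertices. By Proposition 3.5(a), it amounts to $O(\Delta\sigma)$ per hub. By Proposition 3.5(c), the expected number of hubs is at most $v/(\Delta\sigma)$. The expected value of $W$ is therefore $O(ndv)$.

For every chain, Proposition 3.4 gives $H\le n^{O(tm)}=L^{O(\log^2n)}$. Apply Proposition 4.1. □

When there are exponentially many vertices, a simpler mixture gives a polynomial additive term. The hypothesis below holds, for instance, for every combinatorial cube given by its $2d$ facets.

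**Theorem 4.4.** Fix $\varepsilon>0$. If $v\ge2^{\varepsilon n}$, the vertices can be listed in expected time $O(ndv/p)+L^{O(1)}$, where the exponent depends on $\varepsilon$.

**Proof:** Choose $\delta>0$, depending only on $\varepsilon$, such that at most $2^{\varepsilon n/2}$ subsets of $E$ have size at most $\delta n$. Let $Z$ be a uniformly random subset of $E$ of size $z=\min(n,\lceil\delta^{-1}\ln\lambda\rceil)$. Call $w$ a *seed* if $R(w)\cap Z=\emptyset$.

A seed other than the root keeps its parent in $T$, which is again a seed. The parent of any other vertex is obtained by releasing the least index of $R(w)\cap Z$. Every vertex has $d$ pivot slots, and a seed also has the slots $j\notin Z$ of $T$.

Along a path of these pivots the set $N(w)-Z$ only grows. If two vertices of the path have the same set $N(w)\cap Z$, then their sets $N(w)-Z$ are nested and of equal size, so the vertices coincide. The height of the tree is thus at most $2^z+d=L^{O(1)}$.

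At most $\sqrt v$ vertices have $|R(w)|\le\delta n$. Any other vertex is a seed with probability at most $(1-z/n)^{\delta n}\le1/\lambda$. A seed costs $O(nd\lambda)$, so the expected value of $W$ is $O(ndv+nd\lambda\sqrt v)$. Since $\lambda\sqrt v\le v+\lambda^2$, Proposition 4.1 gives the result. □

### 4.3. A lower bound

Linear programming is P-hard [11]. This alone does not limit output sensitive algorithms, which may use many processors when there are many vertices. We show that the hardness persists when there are few.

**Theorem 4.5.** Unless P = NC, no algorithm in the bit model lists the vertices of non-degenerate polytopes in time $\log^{O(1)}(L+v)$ with $(L+v)^{O(1)}$ processors. This holds even if one vertex is given, $n=2d+1$ and $v=O(d^3)$.

**Proof:** Evaluating a circuit of NAND gates $g_1,\dots,g_q$, in which each input is a constant or an earlier gate, is P-complete [14]. Assume $q\geq2$.

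Give gate $k$ a block of four variables $y^k_{\alpha\beta}$, with $\alpha,\beta\in\{0,1\}$. Let $[g_k=0]$ denote $y^k_{11}$, and let $[g_k=1]$ denote the sum of the other three variables. For a constant $g$, let $[g=\alpha]$ be 1 if $g=\alpha$ and 0 otherwise. If gate $k$ has inputs $g,g'$, define

$$\gamma^k_{\alpha\beta}=2[g=\alpha]+2[g'=\beta]-3,\qquad f_0=0,\qquad f_k=32f_{k-1}+\sum_{\alpha,\beta}y^k_{\alpha\beta}-1.$$

Let $Q_k\subseteq R^{4k}$ be given by

$$y^i_{\alpha\beta}\ge0,\qquad y^i_{\alpha\beta}+6f_{i-1}\ge\gamma^i_{\alpha\beta}\qquad(i\le k;\ \alpha,\beta\in\{0,1\}).$$

Let $u_k$ be the point whose $i$th block is the unit vector indexed by the true input values of gate $i$. Then $f_k(u_k)=0$. We prove by induction on $k$ that:

(1) $f_k(y)\ge\|y-u_k\|_1$ on $Q_k$;

(2) the system is non-degenerate, $u_k$ is a vertex, and $f_k\ge1$ at every other vertex.

Both are trivial for the single point $Q_0$. For the inductive step write $f=f_{k-1}$ and $u=u_{k-1}$, and let $*$ denote the true input pair of gate $k$. The polyhedron $Q'=Q_{k-1}\times R_+^4$ is non-degenerate. Its vertices are the points $(w,0)$ with $w$ a vertex of $Q_{k-1}$.

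By (1), each $\gamma^k_{\alpha\beta}$ differs on $Q'$ by at most $4f$ from its value at $u$. That value is $1$ for the pair $*$ and at most $-1$ for the other pairs. Of the four inequalities involving $\gamma^k$, three therefore hold strictly throughout $Q'$. The slack $s$ of the fourth satisfies $s\ge2f-1$ on $Q'$. It equals $-1$ at $(u,0)$ and is positive at every other vertex. Being bounded below, it does not decrease along an unbounded edge.

The hyperplane $s=0$ thus contains no vertex of $Q'$, and it meets only edges at $(u,0)$. So $Q_k$ is non-degenerate, and its vertices are those of $Q'$ with $(u,0)$ replaced by the crossing points. Of the four new coordinate directions, only $y^k_*$ gives a crossing, namely $u_k$. Each of the other $4(k-1)$ edges gives a crossing, since it ends at a vertex with $s>0$ or has $f\to\infty$. At these crossings the block $y^k$ is zero and $f\le1/2$.

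On $Q_k$ we have $1-y^k_*\le10f$. The distance of block $y^k$ from its unit vector is therefore

$$\sum_{\alpha,\beta}y^k_{\alpha\beta}-1+2\max(0,1-y^k_*)\ \le\ \sum_{\alpha,\beta}y^k_{\alpha\beta}-1+20f.$$

Adding at most $f$ for the earlier blocks proves (1). Every vertex other than $u_k$ has $y^k=0$, so (1) completes the proof of (2).

It follows that $Q_q$ has $1+2q(q-1)$ vertices. The coordinate sum is $q$ at $u_q$ and at most $q-1/2$ at the others. Add the inequality that the coordinate sum is at most $q+1$. This gives a non-degenerate polytope with $d=4q$ and $n=2d+1$. It has one new vertex on each unbounded edge of $Q_q$, so $v=O(d^3)$.

The system can be written down in logarithmic space. So can a vertex: take any vertex of $Q_2$ other than $u_2$ and pad it with zeros. Finally, the only vertex with coordinate sum $q$ is $u_q$, and it displays the value of the circuit. □

## 5. Example

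Consider the Klee–Minty cube with slacks

$$x_1=y_1,\quad x_2=5-y_1,\quad x_3=y_2,\quad x_4=25-4y_1-y_2,$$

$$x_5=y_3,\quad x_6=125-8y_1-4y_2-y_3,$$

and the generic objective $5y_1+2y_2+y_3$.

| vertex | coordinates | objective | $N$ | $R$ | parent in $T$ |
|---|---|---|---|---|---|
| $p_0$ | (0, 0, 125) | 125 | 1, 3, 6 | ∅ | none |
| $p_1$ | (5, 0, 85) | 110 | 2, 3, 6 | 2 | $p_0$ |
| $p_2$ | (5, 5, 65) | 100 | 2, 4, 6 | 4 | $p_0$ |
| $p_3$ | (0, 25, 25) | 75 | 1, 4, 6 | 1, 4 | $p_2$ |
| $p_4$ | (0, 25, 0) | 50 | 1, 4, 5 | 5 | $p_0$ |
| $p_5$ | (5, 5, 0) | 35 | 2, 4, 5 | 2, 5 | $p_4$ |
| $p_6$ | (5, 0, 0) | 25 | 2, 3, 5 | 3, 5 | $p_4$ |
| $p_7$ | (0, 0, 0) | 0 | 1, 3, 5 | 1, 3, 5 | $p_6$ |

Bland's rule releases the least index of $R$, and its tree is the path $p_7,p_6,\dots,p_0$ (compare [3]). The tree $T$ has levels of sizes 1, 3, 3, 1. Its edges $p_2p_0$, $p_4p_0$ and $p_6p_4$ are not edges of the cube.

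To find the parent of $p_7$, we delete 1, 3 and 5 in turn from $R(p_7)$. The optima of the resulting faces are $p_6$, $p_4$ and $p_0$. The lowest is $p_6$, and it is the only one whose set $R$ has lost exactly one element.

In the construction of Theorem 4.4 with $Z=\{1,2\}$, the seeds are $p_0,p_2,p_4,p_6$. Each of the other four vertices is reached from a seed by one reverse pivot.

## 6. Concluding Remarks

Long simplex paths do not prevent parallel vertex enumeration for non-degenerate inputs. The height $d$ is also best possible, up to a constant factor, for trees with polynomially many children per node. Indeed, the dual of a cyclic polytope with $n=d^2$ has $d^{\Omega(d)}$ vertices.

The tree $T$ uses linear programming only as a subroutine. A strongly polynomial algorithm, such as the one announced in [23], makes the bound of Theorem 4.2 independent of $L$. None of our proofs relies on this. The bisection in Proposition 3.3 does depend on $L$.

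Small height has other uses. Montanaro [21] showed that a quantum computer finds a marked node in a backtracking tree of bounded degree, size $s$ and height $H$ with $\sqrt s\,H^{O(1)}$ evaluations and bounded error. Write the slot numbers of $T$ in binary to obtain such a tree. Then a vertex of a non-degenerate polyhedron with any given polynomial time property can be found in quantum time $\sqrt v\,L^{O(1)}$.

Two limitations should be stated. For degenerate systems our bounds count perturbed vertices, so they are not output sensitive. Also, the additive term in Theorem 4.3 is only quasi-polynomial. We do not know whether time $O(ndv/p)+L^{O(1)}$ can be achieved for every non-degenerate input.
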